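\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{$k$-dimensional Stable Matching with Cyclic Preferences:\\ Beyond $k+1$ Agents per Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stable matching problem with $k$ groups of $n$ agents and complete, strict, cyclic preferences. In 2016, Hofbauer proved that a (weakly) stable matching exists whenever $n\le k+1$. In 2018, Pashkovich and Poirrier went one step further for $k=3$: using SAT solvers, they showed that every instance with $n=5$ has at least two stable matchings. We extend their theorem to all higher dimensions by proving that for $k\ge4$ every instance with $n=k+2$ has at least $(k-2)!$ stable matchings. We also show that the admissible excess of $n$ over $k$ grows linearly: for $k\ge 4$ there are at least two stable matchings whenever $2\le n\le(5k-2)/4$. The proofs are constructive and use no computer search.
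\end{abstract}

\section{Introduction}

Gale and Shapley~\cite{Gale} proved that two groups of agents who rank each other can always be matched in a stable way. With more than two groups, existence depends on how the size of the groups compares with their number.

An instance of the \emph{$k$-dimensional stable matching problem with cyclic preferences} (c$k$DSM) consists of disjoint groups $V_1,\dots,V_k$ of $n$ agents each. Every agent $v\in V_i$ has a strict total order $>_v$ on $V_{i+1}$, where $V_{k+1}=V_1$. A \emph{family} is a tuple in $V_1\times\dots\times V_k$, and a \emph{matching} $M$ is a set of $n$ disjoint families. For $v\in V_i$, the \emph{partner} $M(v)$ is the member of $V_{i+1}$ in the family of $v$. We say that $v$ \emph{envies} $w$ if $w>_vM(v)$. A family $(v_1,\dots,v_k)$ is \emph{blocking} if
\[
v_2>_{v_1}M(v_1),\quad\dots,\quad v_k>_{v_{k-1}}M(v_{k-1}),\quad v_1>_{v_k}M(v_k),
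\]
and $M$ is \emph{stable} if no family is blocking. This notion is also known as weak stability. We ask for which pairs $(k,n)$ every instance has a stable matching, and for which pairs it has at least two.

\subsection{Previous Work}

The question of stable matchings for three groups goes back to Knuth~\cite{Knuth}, and its cyclic version was recorded by Ng and Hirschberg~\cite{Ng}. Boros, Gurvich, Jaslar and Krasner~\cite{Boros} proved existence for $n\le k$. Eriksson, Sj\"ostrand and Strimling~\cite{Eriksson} settled $(k,n)=(3,4)$, and Hofbauer~\cite{Hofbauer} extended both results to $n\le k+1$ for all $k\ge3$. To our knowledge, the only positive result for arbitrary preferences with $k\ge3$ and $n>k+1$ is the following.

\begin{theorem}[Pashkovich and Poirrier~\cite{PP}]\label{thm:PP}
For $k=3$ and $n=5$, every instance has at least two stable matchings.
\end{theorem}

Some bound on $n$ is necessary, since Lam and Plaxton~\cite{Lam} constructed instances without stable matchings for every $k\ge3$. For $k=3$ their example has $n=90$. Lerner~\cite{Lerner} reduced this to $n=20$, and a recent computer-assisted preprint of Atashbar~\cite{Atashbar} gives an example with $n=7$.

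\subsection{Our Results}

We improve Hofbauer's bound in every dimension $k\ge4$.

\begin{theorem}\label{thm:two}
For $k\ge4$ and $n=k+2$, every instance of (c$k$DSM) has at least $(k-2)!$ stable matchings.
\end{theorem}

\begin{theorem}\label{thm:linear}
For $k\ge4$ and
\[
2\le n\le\max\Bigl\{k+2,\ \frac{5k-2}{4}\Bigr\},
\]
every instance of (c$k$DSM) has at least two stable matchings.
\end{theorem}

Theorems~\ref{thm:PP} and~\ref{thm:two} together give a statement that is uniform in the dimension.

\begin{corollary}
For every $k\ge3$, every instance of (c$k$DSM) with $n=k+2$ has at least two stable matchings.
\end{corollary}

The case $k=3$ of the corollary is quoted from~\cite{PP}. We do not reprove it, and we do not decide the case $(k,n)=(3,6)$. Theorems~\ref{thm:two} and~\ref{thm:linear} rely on none of the results above. Note that a formula with one clause per matching, as in~\cite{PP}, would need $(6!)^3>3\cdot10^8$ such clauses already for our smallest new case $(k,n)=(4,6)$.

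\section{Our Approach}\label{sect:approach}

We call the agents of $V_1$ \emph{starts} and those of $V_k$ \emph{ends}. A matching is built in $k-1$ \emph{steps}, where step $i$ is a bijection from $V_i$ to $V_{i+1}$, and we write $v\to w$ for $M(v)=w$. Every agent \emph{carries} the start of its family. The partner of an end is the start that it carries.

A \emph{line} is a sequence $(v_1,\dots,v_i)$ with $i\le k$ and $v_j\in V_j$. It is an \emph{envy path} if $v_j$ envies $v_{j+1}$ for all $j<i$, which depends only on the first $i-1$ steps. An agent is \emph{exposed} if it lies on an envy path. A start is \emph{safe} if no envy path from it reaches $V_k$. A family of the matching is \emph{free} if its members in $V_{k-1}$ and $V_k$ are both unexposed.

\begin{lemma}\label{lem:basic}
If every exposed end envies only safe starts, then the matching is stable. If a stable matching has $p$ free families, then there are at least $p!$ stable matchings.
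\end{lemma}
\begin{proof}
A blocking family is an envy path whose end envies its start. This gives the first claim. For the second, permute the ends of the free families. All exposed agents keep their partners, so the envy paths do not change and no blocking family appears.
\end{proof}

A \emph{pool} is a set of agents with the same number $q$ of members in each group under consideration. The \emph{pool favourite} of an agent is its most preferred pool agent. The \emph{greedy line} of a pool start is obtained by repeatedly passing to the pool favourite. In a \emph{serial dictatorship} we order the pool starts and take as line $p$ the greedy line of the $p$-th start after lines $1,\dots,p-1$ have been deleted. Greedy constructions also underlie~\cite{Boros,Hofbauer}. If we match along these lines, an agent of line $p$ envies, within the pool, only agents of earlier lines (ends excepted). Hence
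\begin{equation}\label{eq:descent}
\text{an envy path inside the pool meets $V_i$ only on lines $1,\dots,q+1-i$.}
\end{equation}
Whenever we use this, no agent outside the pool envies a pool agent in the steps concerned. An envy path that ends in the pool then lies inside it.

The next lemma says that if~\eqref{eq:descent} is tight, then we can choose which start is carried by the last exposed agent.

\begin{lemma}\label{lem:funnel}
Let $2\le q\le k$. Consider a pool with $q$ agents in each of $V_1,\dots,V_q$, let $e$ be a pool start, and let $u$ be the agent of $V_q$ on the greedy line of $e$. One of the following holds for steps $1,\dots,q-1$.
\begin{enumerate}[(a)]
\item The pool can be matched so that no envy path inside it reaches $V_q$.
\item For every pool start $\alpha$, the pool can be matched so that $u$ carries $\alpha$ and no envy path inside the pool reaches $V_q\setminus\{u\}$.
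\end{enumerate}
In both cases, envy paths inside the pool meet $V_{q-1}\cup V_q$ on at most two of the resulting lines. If $q\ge3$, then $e$ receives its pool favourite.
\end{lemma}
\begin{proof}
Run a serial dictatorship with $e$ first. All line numbers below refer to it. Let $w_i$ be the agent of $V_i$ on line $q+1-i$, so that $w_q=u$. By~\eqref{eq:descent}, the only possible envy path inside the pool that reaches $V_q$ is $(w_1,\dots,w_q)$. If this is not an envy path, then (a) holds.

Otherwise, let $\alpha$ be the start of line $q+1-j$, so that $w_j$ carries $\alpha$. For each $i$ with $j\le i<q$, change step $i$ as follows. Set $w_i\to w_{i+1}$. The agent of line $q-i$, who loses $w_{i+1}$, takes its favourite pool agent outside lines $1,\dots,q-i$. Agents on lines $1,\dots,q-i-1$ keep their partners, and the remaining agents are matched arbitrarily.

Now $u$ carries $\alpha$. Since $w_i$ has obtained a better partner, agents of $V_i$ on lines $1,\dots,q+1-i$ still envy pool agents only on lines $1,\dots,q-i$. So~\eqref{eq:descent} remains true, and (b) follows.

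In both cases only the two agents of $V_{q-1}$ on lines $1$ and $2$ can be reached, and $u$ is the partner of one of them. Finally, step $1$ changes on line $1$ only if $q=2$.
\end{proof}

In case (b), suppose that we have chosen the later steps, independently of $\alpha$, and that they put an end $c$ in the family of $u$. We may then let $\alpha$ be the pool favourite of $c$. We say that $c$ is \emph{served}. A served end envies no start of that pool.

\section{Reduction to Long Cycles}\label{sect:reduction}

From now on $k\ge4$. Let $f(v)$ and $s(v)$ be the first and second choices of~$v$. The \emph{top line} of $v$ is the sequence $v,f(v),\dots,f^{k-1}(v)$. Every cycle of the map $f$ has length $mk$ for some $m\ge1$, its \emph{width}, and splits into $m$ top lines from $V_1$ to $V_k$. We may renumber the groups cyclically, and so make any given agent an end.

Following the strategy of Eriksson et al.~\cite{Eriksson}, which is also suggested in~\cite{PP}, we first strengthen the result for the preceding size by a condition on one prescribed agent. To \emph{pick} means to take one's favourite among the agents still available. Agents whose partners we do not specify are unexposed and are matched arbitrarily afterwards.

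\begin{lemma}\label{lem:one}
Let $n=k+1$ and let $e$ be a start. There is a stable matching with at least $k-2$ free families in which no envy path from $e$ reaches $V_{k-1}$.
\end{lemma}
\begin{proof}
Take a cycle of $f$, of width $m$. In steps $1,\dots,k-2$, match along $\min\{m,3\}$ of its top lines, and let all other agents form the pool. If $e$ is on one of these lines, it envies nobody. Otherwise we put $e$ first in the pool, so that it receives its pool favourite. It then envies only agents of $V_2$ on the top lines, who envy nobody because $2\le k-2$. This gives the condition on~$e$. The starts of the top lines are safe.

If $m=1$, keep the cycle as a family and apply Lemma~\ref{lem:funnel} with $q=k$, serving the end $u$ in case (b). If $m\ge3$, keep the three top lines as families and run a serial dictatorship with $q=k-2$. Then no pool agent of $V_{k-1}$ is exposed, and hence no end is exposed. In both cases Lemma~\ref{lem:basic} gives stability, and at least $k-2$ families are free.

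Let $m=2$. Write the top lines as $(a_j,\dots,b_j,c_j)$ for $j=1,2$, so that $f(c_1)=a_2$ and $f(c_2)=a_1$. Apply Lemma~\ref{lem:funnel} with $q=k-1$. In case (a), or if $f(u)\notin\{c_1,c_2\}$, all exposed agents of $V_{k-1}$ can receive their first choices, and no end is exposed. Otherwise, say $f(u)=c_1$. Set $u\to c_1$, serve $c_1$, and let $b_1$ and then $b_2$ pick. The only other end that can be exposed is $c_2$, and only if $b_1$ picks it. In that case $c_2$ carries its first choice $a_1$. So the matching is stable, and at most three families are not free.
\end{proof}

The first alternative in the next lemma is the usual removal of a family of mutual first choices~\cite{Eriksson,PP}.

\begin{lemma}\label{lem:short}
Let $n=k+2$. If $f^k(z)=z$ or $f^{k-1}(s(z))=z$ for some agent $z$, then there are at least $(k-2)!$ stable matchings.
\end{lemma}
\begin{proof}
Make $z$ an end, and let $F$ be the top line of $f(z)$ or of $s(z)$, respectively. Delete the family $F$ and apply Lemma~\ref{lem:one}, with $e$ arbitrary in the first case and $e=f(z)$ in the second. Then add $F$ back.

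The only member of $F$ that can envy anyone is $z$, and it can envy only $e$. A blocking family would thus contain an envy path from $e$ to $V_{k-1}$ that avoids $F$, and there is none. Free families remain free, so Lemma~\ref{lem:basic} applies.
\end{proof}

\section{Groups of Size $k+2$}\label{sect:two}

We prove Theorem~\ref{thm:two}. Let $Z$ be a cycle of $f$, of width $m$. By Lemma~\ref{lem:short} we may assume that $m\ge2$ and
\begin{equation}\label{eq:star}
f^{k-1}(s(z))\ne z\qquad\text{for every agent }z.
\end{equation}
In each construction below, the last step is specified for at most four agents of $V_{k-1}$. They include all exposed agents of $V_{k-1}$, and their partners include all exposed ends. Thus at least $k-2$ families are free, and it suffices to check stability.

If $m\ge4$, keep four top lines of $Z$ as families and run a serial dictatorship on the rest in steps $1,\dots,k-2$. By~\eqref{eq:descent}, no pool agent of $V_{k-1}$ is exposed, so no end is exposed.

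If $m=2$, write $\bar z=f^k(z)$ for $z\in Z$. If the top line of $s(z)$ meets $Z$, then its last agent is $z$ or $\bar z$, and by~\eqref{eq:star} it is $\bar z$. Section~\ref{sect:colours} treats the case where this happens for every $z\in Z$. Section~\ref{sect:three} treats the other case, together with $m=3$.

\subsection{Second Choices That Return to the Cycle}\label{sect:colours}

Suppose that $m=2$ and $f^{k-1}(s(z))=f^k(z)$ for all $z\in Z$. Let $(z^j_1,\dots,z^j_k)$, $j=1,2$, be the top lines of $Z$. Give $v\in V_i$ \emph{colour} $j$ if $f^N(v)=f^N(z^j_i)$ for some $N$. Since $f$ permutes $Z$, no agent has both colours. Outside $V_k$ the map $f$ preserves colours. By our assumption, $s(z)$ has the colour of $f(z)$ for every $z\in Z$.

Let $y^j_1=s(z^{3-j}_k)$. Then $z^j_1$ and $y^j_1$ both have colour $j$, and they are the first two choices of the end $z^{3-j}_k$. Given an agent $y^j_i\neq z^j_i$ of colour $j$, with $i<k$, define the \emph{default rule} for colour $j$ in step $i$ as follows. The agent $y^j_i$ takes its first choice. Then $z^j_i$ takes its first choice if it is available, and its second choice otherwise. Both partners have colour $j$, and one of them is $z^j_{i+1}$. Call the other $y^j_{i+1}$. Under this rule $y^j_i$ envies nobody, and $z^j_i$ envies at most $z^j_{i+1}$.

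Use the default rule for both colours in steps $1,\dots,k-3$. The agents other than the $z^j_i$ and $y^j_i$ form a pool with $q=k-2$, to which we apply Lemma~\ref{lem:funnel}. Abbreviate
\[
x_j=z^j_{k-2},\quad x'_j=y^j_{k-2},\quad b_j=z^j_{k-1},\quad b'_j=y^j_{k-1},\quad c_j=z^j_k.
\]
In case (b), give $u\in V_{k-2}$ its favourite outside $\{b_1,b_2\}$. If this is neither $b'_1$ nor $b'_2$, or if case (a) holds, use the default rule for both colours in step $k-2$. Then only $b_1,b_2$ can be exposed in $V_{k-1}$, and setting $b_j\to c_j$ leaves no end exposed.

By symmetry, it remains to consider $u\to b'_1$. Set $x_1\to b_1$, and give $x'_1$ its favourite $b^*$ outside $\{b_1,b_2,b'_1\}$. Use the default rule for colour $1$ in step $k-1$. For colour $2$ there are two possibilities.
\begin{itemize}
\item If $b^*\ne b'_2$, use the default rule in step $k-2$. Then $b'_2$ is unexposed, and we set $b_2\to c_2$.
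\item If $b^*=b'_2$, set $x_2\to b_2$, give $x'_2$ its favourite outside $\{b_1,b_2,b'_1,b'_2\}$, and use the default rule in step $k-1$.
\end{itemize}
No pool agent of $V_{k-1}$ is exposed. Hence only $c_1,c_2$ can be exposed ends, and $c_j$ is exposed only if $b'_j\to c_j$. If $b'_1\to c_1$, then $c_1$ is in the family of $u$, and we serve it. If $c_2$ is exposed, then it is in the family of $x'_1$, so it carries $z^1_1$ or $y^1_1$, one of its first two choices. Thus exposed ends envy no pool start.

The other four starts are safe. Indeed, $y^j_1$ envies nobody, and an envy path from $z^j_1$ must follow $z^j_1,z^j_2,\dots,x_j$. The agent $x_1$ envies nobody. The agent $x_2$ can envy only $b_2$, and only in the first possibility above, where $b_2$ has its first choice. By Lemma~\ref{lem:basic} the matching is stable.

\subsection{Three Disjoint Top Lines}\label{sect:three}

In the remaining cases we find three disjoint top lines from $V_1$ to $V_k$. If $m=3$, take those of $Z$. If $m=2$, choose $z\in Z$ such that the top line of $s(z)$ avoids $Z$, make $z$ an end, and add this line to the two lines of $Z$. If possible, we choose $z$ with $s(z)=s(\bar z)$. Any such $z$ is eligible, by~\eqref{eq:star} applied to $z$ and $\bar z$.

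Write the three lines as $L_j=(a_j,\dots,x_j,b_j,c_j)$, $j=1,2,3$. The other agents form a pool with $q=k-1$. Unless stated otherwise, we match along the $L_j$ in steps $1,\dots,k-2$. Observe that
\begin{equation}\label{eq:easy}
\text{if only $b_1,b_2,b_3$ can be exposed in $V_{k-1}$, then we are done,}
\end{equation}
since setting $b_j\to c_j$ for all $j$ leaves no end exposed.

\paragraph{Normalization.}
Suppose that two greedy lines of the pool differ in $V_{k-1}$. Then they are disjoint up to $V_{k-1}$. Put them first in a serial dictatorship for steps $1,\dots,k-2$. In these steps their agents envy no pool agent, and by~\eqref{eq:descent} they contain all exposed pool agents of $V_{k-2}$. So~\eqref{eq:easy} applies.

We may therefore assume that all greedy lines pass through the same agent $u\in V_{k-1}$. Put
\[
B_0=\{b_1,b_2,b_3,u\}.
\]
In any serial dictatorship, $u$ carries the first pool start, and the exposed agents of $V_{k-1}$ lie in $B_0$. If $f(u)\notin\{c_1,c_2,c_3\}$, all of $B_0$ can receive first choices. So, renumbering the lines, assume $f(u)=c_1$. If $s(b_1)\notin\{c_2,c_3\}$, set $u\to c_1$, $b_1\to s(b_1)$, $b_2\to c_2$, $b_3\to c_3$, and put the pool favourite of $c_1$ first. Only $c_1$ can be an exposed end, and it envies at most the safe starts $a_1,a_2,a_3$. Hence, renumbering again, we may assume
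\[
f(u)=f(b_1)=c_1,\qquad s(b_1)=c_2.
\]

Call a start $a$ \emph{good} for an end $c$ if all starts that $c$ prefers to $a$ lie in $\{a_1,a_2,a_3\}$. We claim that one of the following holds.
\begin{enumerate}[(I)]
\item $a_2$ is good for $c_3$. Moreover, $a_3$ is good for $c_2$ or $s(b_3)\notin\{c_1,c_2\}$.
\item $a_1$ is good for $c_3$, and $a_2$ is good for $c_1$.
\end{enumerate}
By~\eqref{eq:star} for $b_1$, we have $f(c_2)\ne a_1$. If $m=3$, this forces $f(c_3)=a_1$ and $f(c_1)=a_2$, which gives (II). If $m=2$, it excludes $Z=L_1\cup L_2$. If $Z=L_2\cup L_3$, then $f(c_3)=a_2$ and $f(c_2)=a_3$, which gives (I).

Finally, let $Z=L_1\cup L_3$. Then $f(c_3)=a_1$, $f(c_1)=a_3$ and $a_2\in\{s(c_1),s(c_3)\}$. If $a_2=s(c_1)$, then (II) holds. Otherwise $a_2=s(c_3)\ne s(c_1)$, and $a_2$ is good for $c_3$. By the choice of $z$, no two agents of $Z$ in the same group share a second choice, so $s(b_3)\ne s(b_1)=c_2$. Also $s(b_3)\ne c_1$, by~\eqref{eq:star} for $b_3$. Thus (I) holds, and the claim is proved.

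\paragraph{The last step.}
Fix an alternative that holds, and put $h=1$ for (I) and $h=2$ for (II). Suppose that the exposed agents of $V_{k-1}$ lie in $B_0$, and that $b_j$ carries $a_j$ for $j\ne h$. We will use the following rules for step $k-1$.
\begin{description}
\item[Rule I.] Given $\{b,b'\}=\{b_1,u\}$, set $b\to c_1$ and $b'\to s(b')$. Then $b_2$ and $b_3$ pick, beginning with the one whose first choice is taken, if any.
\item[Rule II.] Set $u\to c_1$ and $b_2\to c_2$. Then $b_1$ and $b_3$ pick, in this order.
\end{description}
Call the two ends assigned before the picking \emph{critical}. Under the rule for our alternative, every exposed end that is not critical carries a good start. Indeed, under Rule I such an end arises only if $b_2$ picks $c_3$ after losing $c_2$, or $b_3$ picks $c_2$ after losing $c_3$. In the latter case $s(b_3)\in\{c_1,c_2\}$, so (I) covers both. Under Rule II it arises only if $b_1$ picks $c_3$, which (II) covers.

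Let $\alpha$ be the favourite of $c_h$ among $a_h$ and the pool starts. Then $\alpha$ is good for $c_h$. In what follows, $a_1,a_2,a_3,\alpha$ will all be safe, and a served end will envy no other start. So when we use one of the rules, it suffices that each critical end is served or carries a good start.

\paragraph{Case 1: $\alpha$ prefers the second agent of $L_h$ to all pool agents.}
If $\alpha\ne a_h$, exchange them, so that $\alpha$ starts $L_h$ and $a_h$ joins the pool. Still no agent of the three lines envies a pool agent in steps $1,\dots,k-2$. The greedy lines of the other pool starts are unchanged. By the first argument of the normalization, we may again assume that all greedy lines pass through $u$.

Apply Lemma~\ref{lem:funnel} with $q=k-1\ge3$, taking $e=a_h$ if an exchange was made. The starts $a_1,a_2,a_3,\alpha$ envy only second agents of the three lines. These have their first choices, so the four starts are safe. Case (a) is covered by~\eqref{eq:easy}. In case (b), use Rule I with $b=b_1$ and $b'=u$, or Rule II, according to the alternative. One critical end is $c_h$, which carries $\alpha$. The other is in the family of $u$, and we serve it.

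\paragraph{Case 2: $\alpha$ prefers its pool favourite to the second agent of $L_h$.}
Here $\alpha$ is a pool start. Match along its greedy line up to the agent $v\in V_{k-2}$, whose pool favourite is $u$. Apply Lemma~\ref{lem:funnel} with $q=k-2$ to the remaining pool agents of $V_1,\dots,V_{k-2}$. In case (a), set $v\to u$ and use~\eqref{eq:easy}. In case (b), denote the distinguished agent of that lemma by $v'\in V_{k-2}$. If the pool favourite of $v'$ is not $u$, give $v$ and $v'$ their pool favourites and use~\eqref{eq:easy}.

Say that an agent of $V_{k-2}$ \emph{accepts} $b\in B_0$ if it prefers $b$ to every agent outside $B_0$. We may now assume that $v$ and $v'$ both accept $u$. Only $x_1,x_2,x_3,v,v'$ can be exposed in $V_{k-2}$. We will match four of them to members of $B_0$ that they accept, always with $x_j\to b_j$ for $j\ne h$. The fifth \emph{leaves}: it takes its favourite outside $B_0$, and so envies exactly the agents it accepts. Then all exposed agents of $V_{k-1}$ lie in $B_0$.

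The starts $a_1,a_2,a_3$ envy nobody. The start $\alpha$ envies at most the second agents of the lines $L_j$ with $j\ne h$, who have their first choices even when $k=4$. So these four starts are safe. We serve the end in the family of $v'$.

Under (I) there are two possibilities.
\begin{itemize}
\item One of $v,v'$ accepts $b_1$. Match it to $b_1$ and the other to $u$, and let $x_1$ leave. Use Rule I with $b=M(v)$ and $b'=M(v')$. Then $c_1$ carries $\alpha$, and $s(b')$ is served.
\item Neither accepts $b_1$. Set $x_1\to b_1$ and $v\to u$, and let $v'$ leave. Then $b_1$ is unexposed. Setting $u\to c_1$, $b_2\to c_2$, $b_3\to c_3$ leaves no end exposed.
\end{itemize}
Under (II), use the first of the following possibilities that applies.
\begin{itemize}
\item $v$ accepts $b_2$. Set $v\to b_2$ and $v'\to u$, let $x_2$ leave, and use Rule II. Then $c_2$ carries $\alpha$, and $c_1$ is served.
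\item $v'$ prefers $u$ to $b_2$. Set $x_2\to b_2$ and $v'\to u$, and let $v$ leave. Then $b_2$ is unexposed. Set $u\to c_1$, $b_1\to c_2$, $b_3\to c_3$. The only end that can be exposed is $c_1$, which is served.
\item $v'$ prefers $b_2$ to $u$, and $x_2$ accepts $u$. Set $v'\to b_2$ and $x_2\to u$, let $v$ leave, and use Rule II. Then $c_1$ carries the good start $a_2$, and $c_2$ is served.
\item $v'$ prefers $b_2$ to $u$, and $x_2$ does not accept $u$. Set $v'\to b_2$ and $v\to u$, and let $x_2$ leave. Then $u$ is unexposed, and~\eqref{eq:easy} applies.
\end{itemize}
In every case Lemma~\ref{lem:basic} gives stability. This proves Theorem~\ref{thm:two}.\qed

\section{Larger Groups}\label{sect:linear}

We prove Theorem~\ref{thm:linear}. The size $k+1$ is covered by Lemmas~\ref{lem:basic} and~\ref{lem:one}, and the size $k+2$ by Theorem~\ref{thm:two}. Since $k\le(5k-2)/4$, we may assume $2\le n\le(5k-2)/4$. We construct a stable matching with two free families.

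We begin with Gale's top trading cycles procedure~\cite{Shapley}. Take a cycle of the first-choice map, delete it, and repeat with first choices among the remaining agents. This partitions the agents into cycles $Z_1,\dots,Z_r$ of widths $m_1,\dots,m_r$, with $\sum_j m_j=n$. An agent $v\in Z_j$ has \emph{level} $j$, and $\sigma(v)$ is its successor on $Z_j$. By construction,
\begin{equation}\label{eq:ttc}
w>_v\sigma(v)\quad\text{implies that $w$ has a smaller level than $v$.}
\end{equation}

If $r\le k-1$, use $\sigma$ in all $k-1$ steps. Levels decrease along envy paths, so no end is exposed. An agent of $V_{k-1}$ can be exposed only if $r=k-1$ and it has level $1$. Hence at least $\min\{n,k-2\}\ge2$ families are free.

Now let $r\ge k$ and put $t=n-k$. Then
\[
\sum_{j=1}^r(m_j-1)=n-r\le t,\qquad 4t+2\le k.
\]
So few cycles are \emph{wide}, that is, of width at least two. A cycle of width one is already a family. We will keep these families on the low levels, and use the agents of the high levels to cut the low wide cycles into families.

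\paragraph{Parameters.}
Put $\lambda=2t+1\le r$. Call the agents of $Z_1,\dots,Z_\lambda$ \emph{low}, and let the others form the pool. Let $\omega$ be the number of wide cycles among $Z_1,\dots,Z_\lambda$, and put
\[
d=\sum_{j\le\lambda}(m_j-1),\qquad J=d+\omega.
\]
Then $\omega\le d\le t$, and the pool has $q=n-\lambda-d=k-t-1-d$ agents per group. It follows that
\begin{equation}\label{eq:param}
q\ge\max\{3,\omega\},\qquad q+J\le k-1,\qquad \lambda+J\le 4t+1\le k-1.
\end{equation}

The low wide cycles split into $J$ lines from $V_1$ to $V_k$ that follow $\sigma$. List them as $\Lambda_1,\dots,\Lambda_J$, cycle by cycle, in order of decreasing level. Within a cycle, order the lines so that $\sigma$ maps the end of each line except the first to the start of the preceding line. Call the first line of each cycle \emph{leading}.

\paragraph{Construction.}
The $\omega$ ends of the leading lines, one after another, each \emph{reserve} their favourite pool start that is not yet reserved. In steps $1,\dots,k-J-1$, match the low agents by $\sigma$, and match the pool by a serial dictatorship that begins with the reserved starts, in the order of reservation.

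The remaining steps are $g_i=k-J-1+i$ for $i=1,\dots,J$. In step $g_i$ we cut the line $\Lambda_i$. Let $x_i$ be its agent in $V_{g_i}$, and let $y_i\in V_{g_i+1}$ be the pool favourite of $x_i$. Define $p_i\in V_{g_i}$ as follows.
\begin{itemize}
\item If $\Lambda_i$ is not leading, then $p_i=y_{i-1}$.
\item If $\Lambda_i$ is leading, then $p_i$ is the agent carrying the start reserved by the end of $\Lambda_i$.
\end{itemize}
Set
\[
x_i\to y_i,\qquad p_i\to\sigma(x_i).
\]
All other low agents of $V_{g_i}$ follow $\sigma$. The other $q-1$ pool agents of $V_{g_i}$ are matched arbitrarily to the other $q-1$ pool agents of $V_{g_i+1}$.

This is well defined because $p_i$ is a pool agent. Indeed, a family passes from the pool to a low agent only at some $p_j$, and each earlier $p_j$ carries either a low start or a start reserved by a different end.

If $\Lambda_i$ is leading, its end carries the start it reserved. Otherwise its end $c$ carries the start of $\Lambda_{i-1}$, which is $\sigma(c)$. The low cycles of width one are untouched. Thus every low end $c$ has partner $\sigma(c)$, except for the ends of leading lines.

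\paragraph{Stability.}
By~\eqref{eq:ttc} and the choice of the $y_i$, no low agent outside $V_k$ envies a pool agent. By~\eqref{eq:param}, the serial dictatorship covers steps $1,\dots,q$. So~\eqref{eq:descent} shows that all exposed pool agents lie in $V_1\cup\dots\cup V_q$. In particular, every exposed end is low. Define the \emph{height} of a low agent to be its level, and the height of an exposed pool agent on line $p$ of the serial dictatorship to be $\lambda+p$. Along an envy path the height strictly decreases, except possibly when the path leaves one of $x_1,\dots,x_J$.

Suppose that $(v_1,\dots,v_k)$ is blocking. Then $v_k$ is low. If $M(v_k)=\sigma(v_k)$, then $v_1$ has height at most $\lambda-1$. Otherwise $\omega\ge1$, and $v_1$ is low or was reserved before $v_k$ made its reservation. In either case $v_1$ has height at most $\lambda+\omega-1<k$. So the height cannot decrease $k-1$ times, and the family contains some $x_i$.

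Take the first such agent $x_i=v_{g_i}$, and let $j$ be its level. Since the height decreases until $x_i$ is reached,
\[
j\le(\lambda+\omega-1)-(g_i-1)=\lambda+\omega-g_i.
\]
On the other hand, the lines $\Lambda_i,\dots,\Lambda_J$ all have level at most $j$, so
\[
k-g_i=J-i+1\le m_1+\dots+m_j\le j+d.
\]
Together these give $k\le\lambda+\omega+d=\lambda+J$, contradicting~\eqref{eq:param}. Hence the matching is stable.

Finally, if $J>0$, then $q\le k-2$, and the $q-1$ families whose last two agents lie in the pool are free. If $J=0$, then $q\le k-1$, and lines $2,\dots,q$ of the serial dictatorship are free by~\eqref{eq:descent}. As $q\ge3$, Lemma~\ref{lem:basic} gives two stable matchings. This proves Theorem~\ref{thm:linear}.\qed

\section{Discussion}

Our results show that for $k\ge4$ an instance without a stable matching must have
\[
n>\max\{k+2,\ (5k-2)/4\}.
\]
Up to this size, the constructions above find a stable matching in time polynomial in $n$ and $k$.

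The assumption $k\ge4$ enters Sections~\ref{sect:reduction} and~\ref{sect:two} in a specific way. Starts are made safe in step $1$, while conflicts are resolved in steps $k-2$ and $k-1$. For $k=3$ these steps overlap. A computer-free proof of Theorem~\ref{thm:PP} along these lines would therefore need a further argument, as would the open case $(k,n)=(3,6)$.

We do not know whether the constant $5/4$ is optimal. Section~\ref{sect:linear} cuts only one line per step, and cutting several at once might improve it. Theorem~\ref{thm:linear} covers $n=k+3$ for $k\ge14$, and leaves this size open for $4\le k\le13$.

\end{document}
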